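\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cP}{\mathcal P}

\title{\textbf{Stability-Preserving Hadamard Exponents of Hurwitz-Stable Polynomials of Degree Six and Higher}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Hurwitz-stable polynomial \(f\) with positive coefficients, let
\(\cP(f)\) be the set of all \(p>0\) for which the \(p\)-th Hadamard power
of \(f\) is stable. In degree five this set is known to be a half-line.
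We settle degree six: \(\cP(f)\) is either \((p_*,\infty)\) or
\((p_*,p_1)\cup(p_2,\infty)\), the endpoints are zeros of one explicit
function, and \(p_2\le\kappa p_*\) with the best possible constant
\(\kappa=\log_4(16/3)\approx1.2075\). In degrees six and seven, the
exponents which preserve the stability of every polynomial are precisely
\(p=1\) and \(p\ge\kappa\). Finally, in each degree \(n\ge4\) the set
\(\cP(f)\) can have at least \(\lceil n/5\rceil\) components. If the degree
is free, then every finite union of open intervals which is bounded below
and unbounded above occurs as \(\cP(f)\) after an increasing affine change
of the variable.
\end{abstract}

\section{Introduction and Preliminaries}
\label{sec:introduction}

We call a real polynomial (Hurwitz-) \textit{stable} when each of its zeros
has negative real part. All polynomials
\[
f(z)=\sum_{k=0}^n a_kz^{n-k}
\]
whose stability we study have positive coefficients, and \(H_n\) stands for
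the stable ones of degree \(n\). For \(p>0\), the \(p\)-th
\textit{Hadamard power} and the \textit{exponent set} of \(f\) are
\[
f^{[p]}(z)=\sum_{k=0}^n a_k^{\,p}z^{n-k},
\qquad
\cP(f)=\{\,p>0:\ f^{[p]}\in H_n\,\}.
\]
The set \(\cP(f)\) is open, and \(\cP(f^{[s]})=s^{-1}\cP(f)\) for \(s>0\).

By a theorem of Garloff and Wagner \cite{GW}, coefficientwise products of
stable polynomials are stable, so \(\cP(f)\) contains all positive integers
if \(f\in H_n\). Bia{\l}as and Bia{\l}as-Cie\.z \cite{BB} found that it may
miss some \(p>1\), and they gave conditions under which it contains all
large \(p\). Bia{\l}as, Bia{\l}as-Cie\.z, and Kudra \cite{BBK} showed that
\([1,\infty)\subset\cP(f)\) for \(n\le5\), and that \(\cP(f)\) can be
disconnected for \(n=6\). Recently, Alseidi, Alsaidi, and Garloff
\cite{AAG} described the whole set for \(n=5\): it equals
\((p_*,\infty)\), where \(p_*\in(0,1)\) is the only zero of a concave
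function. They left the degrees \(n\ge6\) open.

Similar problems arise for other classes. For polynomials with only
negative zeros, Wang and Zhang \cite{WZ} proved that every \(p\ge1\)
preserves this property in degree three but not in degree four, and
Kabluchko and Marynych \cite{KM} treated \((1+z)^n\) in all degrees.
The powers which preserve positive semidefiniteness in a fixed order were
determined by FitzGerald and Horn \cite{FH}, while Baslingker and Dan
\cite{BD} showed that the exponent set of a single positive semidefinite
matrix can contain any number of separate intervals. Thresholds of
individual totally positive matrices are studied in \cite{FMS}.

The present paper has three results, which to our knowledge are new.
The first is the description of \(\cP(f)\) for every \(f\in H_6\): it is a
half-line with at most one gap (Theorem~\ref{thm:main}). The second is a
sharp theorem of FitzGerald--Horn type. Put
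\[
\kappa=\log_4\frac{16}{3}=1.2075\ldots .
\]
For \(n=6\) and \(n=7\), the \(p\)-th power maps \(H_n\) into itself if and
only if \(p=1\) or \(p\ge\kappa\) (Theorem~\ref{thm:critical}). The third
concerns arbitrary degrees. Any finite system of gaps can be prescribed
exactly, provided that it lies within a fixed factor of the left endpoint
and that the degree may depend on the number of gaps
(Theorem~\ref{thm:general}).

We shall use three classical facts, see \cite[Chapter~XV]{Gant}. Let
\(\Delta_k=\det(a_{2j-i})_{i,j=1}^k\), where \(a_l=0\) for
\(l\notin\{0,\dots,n\}\).
\begin{itemize}
\item \textit{Routh--Hurwitz}: \(f\) is stable if and only if
\(\Delta_1,\dots,\Delta_{n-1}>0\).
\item \textit{Orlando}: \(\Delta_{n-1}=\pm a_0^{n-1}\prod_{i<j}(z_i+z_j)\),
where the \(z_i\) are the zeros of \(f\). Hence, on a continuous path along
which \(\Delta_{n-1}\neq0\), either all polynomials are stable or none is.
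\item \textit{Hermite--Biehler}: \(f(z)=E(z^2)+zO(z^2)\) is stable if and
only if the zeros of \(E\) and \(O\) are negative, simple, and strictly
interlacing, the one nearest to the origin being a zero of \(E\).
\end{itemize}
As \cite{AAG} does for \(n=5\), we work with the \textit{ratio vector}
\(\lambda=(\lambda_1,\dots,\lambda_{n-2})\), where
\[
\lambda_k=\frac{a_{k-1}a_{k+2}}{a_ka_{k+1}}.
\]
Every positive vector is the ratio vector of a monic polynomial, and
\(f^{[p]}\) has the ratio vector \(\lambda^p\) (taken entrywise). If \(f\) is
stable, then all \(\lambda_k<1\), because the principal minors of the
Hurwitz matrix are positive \cite[Theorem~2]{Kemp}. We also note that for
\(s,t\in(0,1)\), \(r\in[0,1)\), and \(p\ge1\),
\begin{equation}
1-s-t+rst>0
\quad\Longrightarrow\quad
1-s^p-t^p+(rst)^p>0.
\label{eq:persist}
\end{equation}
Indeed, the hypothesis reads \((s^{-1}-1)(t^{-1}-1)>1-r\), and Bernoulli's
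inequality gives \(s^{-p}-1\ge p(s^{-1}-1)\) and \(1-r^p\le p(1-r)\).

Section~\ref{sec:main} contains the results for degrees six and seven.
Section~\ref{sec:general} uses polynomials of degree six as building blocks
for exponent sets in higher degrees, and Section~\ref{sec:conclusion}
collects the questions which remain.

\section{Main Results}
\label{sec:main}

In degree six, stability amounts to two inequalities. We show that one of
them persists when the exponent grows, and we count the zeros of the other
by a convexity argument.

\subsection{Reduction to a Scalar Stability Function}

Let \(f\) have degree six and ratio vector \((a,b,c,d)\in(0,1)^4\). Put
\[
x=bc,\qquad Q_1=1-a-bd,\qquad Q_2=1-d-ac,\qquad
D=Q_1Q_2-cQ_1^2-bQ_2^2.
\]
Expansion of the determinant gives \(\Delta_5=a_1a_2a_3a_4a_5D\). We define
the \textit{stability function} by
\[
h_f(p)=D(a^p,b^p,c^p,d^p).
\]
Passing from \(f(z)\) to \(z^6f(1/z)\) reverses the ratio vector and changes
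neither \(h_f\) nor \(\cP(f)\).

For \(x<\frac14\), let \(\xi>\eta\) be given by \(\xi+\eta=1\) and
\(\xi\eta=x\), and put
\[
\rho=\frac\xi\eta,\qquad
V=V(a,d,x)=\frac{\xi(1-d\xi)}{1-a\eta},\qquad
\widetilde V=V(d,a,x).
\]
Then \(0<V,\widetilde V<1\). Since \(\xi^2=\xi-x\), we have
\begin{equation}
(1-a\eta)(V-c)=\xi Q_2-cQ_1,\qquad
(1-d\eta)(\widetilde V-b)=\xi Q_1-bQ_2,
\label{eq:linear}
\end{equation}
and multiplication yields
\begin{equation}
\xi D=(1-a\eta)(1-d\eta)(V-c)(\widetilde V-b).
\label{eq:factor}
\end{equation}
Let
\[
\Omega=\bigl\{(a,d,x)\in(0,1)^2\times(0,\tfrac14):\ (1-a)(1-d)>adx\bigr\}.
\]
This set is symmetric in \(a,d\) and is mapped into itself by every power
\(p\ge1\). The identity
\[
\xi(1-a\xi)(1-d\xi)-\eta(1-a\eta)(1-d\eta)
=(\xi-\eta)\bigl[(1-a)(1-d)-adx\bigr]
\]
shows that, for \(x<\frac14\),
\begin{equation}
(a,d,x)\in\Omega
\iff V\widetilde V>x
\iff a<a^*:=\frac{1-d}{1-d+dx}.
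\label{eq:Omega}
\end{equation}
We also record that
\begin{equation}
1-a^*\eta=\frac{\xi(1-d\xi)}{1-d+dx}.
\label{eq:astar}
\end{equation}
A related description of stability by square roots is given for degree five
in \cite[Lemma~1]{Kudra}.

\begin{lemma}\label{lem:criterion}
For \(f\) as above, the following are equivalent.
\begin{enumerate}
\item[(i)] \(f\) is stable.
\item[(ii)] \(x<\frac14\), \(c<V\), and \(b<\widetilde V\).
\item[(iii)] \(Q_1>0\) and \(D>0\).
\end{enumerate}
If they hold, then \((a,d,x)\in\Omega\) and \(c<1-d+dx\).
\end{lemma}

\begin{proof}
Up to positive factors, \(O(-a_3y/a_1)\) and \(-E(-a_3y/a_1)\) are
\[
y^2-y+x\qquad\text{and}\qquad C(y)=ay^3-y^2+by-bdx.
\]
By the Hermite--Biehler theorem, (i) holds if and only if \(x<\frac14\) and
\(C(\eta)>0>C(\xi)\). This is (ii), because
\[
C(\eta)=\frac{\eta^2}{c}(1-a\eta)(V-c),\qquad
C(\xi)=-\xi(1-d\eta)(\widetilde V-b).
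\]

Assume (ii). Then \(D>0\) by \eqref{eq:factor}. By \eqref{eq:linear},
\(\xi^2Q_1>b\xi Q_2>xQ_1\), so \(Q_1>0\). Conversely, (iii) forces
\(Q_2>0\), and \(y=cQ_1/Q_2\) satisfies \(y(1-y)-x=cD/Q_2^2>0\). Thus
\(x<\frac14\) and \(\eta<y<\xi\), which is (ii) by \eqref{eq:linear}.

Finally, (ii) gives \(V\widetilde V>x\). By \eqref{eq:Omega} and
\eqref{eq:astar}, \((a,d,x)\in\Omega\) and
\(c<V(a^*,d,x)=1-d+dx\).
\end{proof}

\begin{lemma}\label{lem:monotone}
Let \((a,d,x)\in\Omega\) and \(L(p)=p^{-1}\ln V(a^p,d^p,x^p)\). If
\(d\le a\), then \(L'(p)>0\) for all \(p\ge1\).
\end{lemma}

\begin{proof}
The hypotheses are invariant under powers \(p\ge1\), so it suffices to
treat \(p=1\). For a function \(g\) of \(p\), put \(N[g]=g'(1)-g(1)\).
Then \(N\) annihilates \(p\ln a\), \(p\ln d\), and \(p\ln x\), and
\(L'(1)=N[\ln V]\). The function
\[
G(r)=(1+r)\ln(1+r)-r\ln r,\qquad G(0)=0,
\]
is increasing and concave, \(G''(r)=-1/(r+r^2)\) is increasing, and
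\(G(1/r)=G(r)/r\). Differentiation of \(\xi-\xi^2=x^p\) gives
\[
N[\ln\xi]=-N[\ln\eta]
=\frac{-\xi\ln\xi-\eta\ln\eta}{\xi-\eta}
=\frac{G(\rho)}{\rho-1}=:\sigma>0.
\]
If \(0<y(p)<1\) and \(r=y(1)/(1-y(1))\), then
\(N[\ln(1-y)]=G(r)-rN[\ln y]\). Therefore
\[
L'(1)=\sigma(1-s-t)+G(s)-G(t),\qquad
s=\frac{d\xi}{1-d\xi},\quad t=\frac{a\eta}{1-a\eta}.
\]
This expression strictly decreases in \(a\), so it exceeds its value at
\(a=a^*\). Put \(\vartheta=d\eta/(1-d\xi)\). Then \(s=\rho\vartheta\), and
for \(a=a^*\) formula \eqref{eq:astar} gives \(t=(1-\vartheta)/\rho\), whence
\[
\sigma(1-s-t)=(1-\vartheta)G(1/\rho)-\vartheta G(\rho).
\]
With \(\Gamma(r,\vartheta)=G(r\vartheta)-\vartheta G(r)\), which increases
in \(r\) by concavity, we obtain
\[
L'(1)>\Gamma(\rho,\vartheta)-\Gamma(1/\rho,1-\vartheta)
\ge\Gamma(1,\vartheta)-\Gamma(1,1-\vartheta)=:\chi(\vartheta).
\]
The function \(\chi\) vanishes at \(0\) and \(\frac12\) and is concave in
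between, since \(\chi''(\vartheta)=G''(\vartheta)-G''(1-\vartheta)\). It
remains to check that \(\vartheta\le\frac12\), that is, \(d\eta\le1-d\).
This follows from
\[
(1-d)^2\ge(1-a)(1-d)>adx\ge d^2\eta^2. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:zeros}
Let \(f\in H_6\) with \(a\le d\). Then the function
\[
\varphi_f(p)=\frac{\xi(1-d^p\xi)}{c^p}+a^p\eta-1,
\]
where \(\xi,\eta\) are formed from \(x^p\), has at most three zeros in
\([1,\infty)\), counted with multiplicity.
\end{lemma}

\begin{proof}
In this proof \(a,b,c,d,x\) denote the \(p\)-th powers of the given
numbers. For all \(p\ge1\) we have \(x<\frac14\) and
\begin{equation}
c<1-d+dx,
\label{eq:cbound}
\end{equation}
by Lemma~\ref{lem:criterion} and \eqref{eq:persist}. We use the variables
\(\ell=-\ln x\), which is proportional to \(p\), and \(w=\xi-\eta\). Then
\[
\xi=\frac{1+w}2,\qquad \rho=\frac{1+w}{1-w},\qquad
\ell=\ln\frac4{1-w^2}
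\]
are positive, increasing, convex functions of \(w\in(0,1)\). There are
constants \(\alpha\ge\delta>0\) and \(0<\beta<1\) with
\[
a=e^{-\alpha\ell},\qquad b=e^{-\beta\ell},\qquad
c=e^{-(1-\beta)\ell},\qquad d=e^{-\delta\ell}.
\]
We have \(\varphi_f=b\bigl(1+(1-d)\rho\bigr)+a\eta-1\), and
\[
\frac{\mathrm d\rho}{\mathrm d\ell}=\frac\rho w,\qquad
\frac{\mathrm d\eta}{\mathrm d\ell}=-\frac{\xi\eta}w,\qquad
w(1+\rho)=\rho-1 .
\]
Hence, with \(m=d^{-1}-1=e^{\delta\ell}-1\),
\begin{equation}
\frac{w}{a\eta}\,\frac{\mathrm d\varphi_f}{\mathrm d\ell}
=RT-\alpha w-\xi,
\label{eq:psi}
\end{equation}
where
\[
R=\frac{\xi d}{ac}=\xi e^{(\alpha-\delta+1-\beta)\ell},\qquad
T=w(\delta\rho-\beta)+m\bigl(\beta+(1-\beta)\rho\bigr).
\]
From now on, primes refer to \(w\). Sums and products of positive,
increasing, convex functions are again of this kind, and so are their
exponentials. Thus \(R>0\), \(R',R''\ge0\), and
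\(T''\ge\delta(w\rho)''>0\).

We claim that also \(T>0\) and \(T'>0\). Since \(1/b=c/x\) and
\(1/x=\rho+2+\rho^{-1}\), inequality \eqref{eq:cbound} gives
\[
\ln\frac1b<(1-d)\Bigl(\rho+1+\frac1\rho\Bigr),\qquad
\ln\frac1c>-\ln\Bigl(1-\frac{3d}4\Bigr)>\frac{3d+d^2}4 .
\]
Moreover, \(\ln(1/d)>(1-d)(3-d)/2>1-d\). As \(w(1+\rho^{-1})<1<\ell\), we get
\[
\ell T\ge w\Bigl(\rho\ln\frac1d-\ln\frac1b\Bigr)+m\ell
>(1-d)\bigl(\ell-w(1+\rho^{-1})\bigr)>0.
\]
As \(\rho'\ge2\), we have \(T'\ge\delta\rho-\beta+2m(1-\beta)\), and so
\begin{align*}
\ell T'&\ge\rho\ln\frac1d-\ln\frac1b+2m\ln\frac1c\\
&>(1-d)\Bigl[(\rho-1)+\frac{3-d}2-\Bigl(\rho+1+\frac1\rho\Bigr)
+\frac{3+d}2\Bigr]
=(1-d)\Bigl(1-\frac1\rho\Bigr)>0.
\end{align*}

The second derivative of the right-hand side of \eqref{eq:psi} is therefore
\(R''T+2R'T'+RT''>0\). Consequently, the derivative of \(\varphi_f\) has at
most two zeros, counted with multiplicity, and Rolle's theorem finishes the
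proof.
\end{proof}

\subsection{The Exponent Set in Degree Six}

\begin{theorem}\label{thm:main}
Let \(f\in H_6\) have the ratio vector \((a,b,c,d)\), let \(p_0\) be the
solution of \(a^p+(bd)^p=1\), and put
\[
p_*=\inf\{\,p>p_0:\ h_f(p)>0\,\}.
\]
Then \(0<p_*<1\), \(h_f(p_*)=0\), and exactly one of the following holds.
\begin{enumerate}
\item[(i)] \(h_f\) has no zero in \((p_*,\infty)\), and
\(\cP(f)=(p_*,\infty)\).
\item[(ii)] \(h_f\) has exactly two zeros \(p_1\le p_2\) in
\((p_*,\infty)\), counted with multiplicity, and
\[
\cP(f)=(p_*,p_1)\cup(p_2,\infty).
\]
\end{enumerate}
If \(a=d\), then (i) holds.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:criterion}(iii), \(\cP(f)=\{p>p_0:h_f(p)>0\}\), so
\(p_*=\inf\cP(f)\in(0,1)\). At \(p_0\) we have \(Q_1=0\), hence
\(h_f(p_0)\le0\). By continuity, \(h_f(p_*)=0\).

By reversal we may assume \(a\le d\). Let \(s\in\cP(f)\). We apply
Lemma~\ref{lem:monotone} to \((d^s,a^s,x^s)\in\Omega\) and find that
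\(b^p<V(d^p,a^p,x^p)\) for all \(p\ge s\). Since \(s\) can be taken
arbitrarily close to \(p_*\), this inequality and \(x^p<\frac14\) hold for
all \(p>p_*\). By \eqref{eq:factor}, on \((p_*,\infty)\) the function
\(h_f\) is the product of \(\varphi_f\) and a positive analytic function.

Lemma~\ref{lem:zeros}, applied to the polynomials \(f^{[s]}\), now shows
that \(h_f\) has at most three zeros in \((p_*,\infty)\), counted with
multiplicity. It is positive immediately to the right of \(p_*\), and it
tends to \(1\) at infinity. So the number of zeros is even, which gives
(i) or (ii).

If \(a=d\), then Lemma~\ref{lem:monotone} also yields
\(c^p<V(a^p,d^p,x^p)\) for all \(p>p_*\), and (i) holds.
\end{proof}

\begin{example}
For \(f(z)=(z+1)^6\) we have \(a=d=\frac29\) and \(b=c=\frac3{10}\), so
\[
h_f(p)=\bigl(1-(\tfrac29)^p-(\tfrac1{15})^p\bigr)^2
\bigl(1-2(\tfrac3{10})^p\bigr).
\]
Here \(p_0<\frac12\), and \(\cP(f)=(p_*,\infty)\) with
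\(p_*=\ln2/\ln\frac{10}3\approx0.5757\).
\end{example}

\subsection{The Critical Exponent in Degrees Six and Seven}

We next locate the gap. For \(y\in[0,\infty)^3\), let \(e_0=1,e_1,e_2,e_3\)
be the elementary symmetric functions of \(y\), and put
\[
P(y,z)=z^3-e_1^pz^2+e_2^pz-e_3^p .
\]
Its zeros are known to be real for \(p\ge1\) \cite{WZ}. We need more,
namely that they depend monotonically on \(y\). As in \cite{KM}, we exclude
a degeneracy and then argue by continuity.

\begin{lemma}\label{lem:nondegenerate}
Let \(p\ge\kappa\), \(y\in(0,\infty)^3\), \(z>0\), and \(i\in\{1,2,3\}\).
Then \(P\) and \(\partial P/\partial y_i\) do not both vanish at \((y,z)\).
\end{lemma}

\begin{proof}
Suppose they do. By symmetry and scaling, let \(i=3\) and \(y_1y_2=1\), so
that \(B=y_1+y_2\ge2\). Put \(q=p-1\) and \(t_k=e_k^qz^{3-k}\). From
\(e_1=B+y_3\), \(e_2=1+By_3\), and \(e_3=y_3\) we get
\[
P=(t_0-Bt_1+t_2)-y_3(t_1-Bt_2+t_3),\qquad
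\frac{\partial P}{\partial y_3}=-p(t_1-Bt_2+t_3).
\]
Thus both brackets vanish. Let
\[
u=\frac{e_2}{e_1^2},\qquad v=\frac{e_1e_3}{e_2^2},\qquad
U=u^q,\qquad W=v^q,\qquad r=\frac{t_2}{t_1}.
\]
Newton's inequalities and the nonnegativity of the discriminant of
\(\prod_j(z-y_j)\) say that
\begin{equation}
u,v\le\tfrac13,\qquad 1-4u-4v+18uv-27u^2v^2\ge0.
\label{eq:cubic}
\end{equation}
The vanishing of the brackets means \(B=r+U/r=1/r+Wr\). Hence
\(r^2=(1-U)/(1-W)\) and
\begin{equation}
\frac{1-UW}{\sqrt{(1-U)(1-W)}}=B\ge2.
\label{eq:B}
\end{equation}
We show that \eqref{eq:cubic} and \eqref{eq:B} are incompatible. Both are
symmetric in \(u,v\), so let \(u\le v\).

With \(s=\sqrt{1-U}\) and \(t=\sqrt{1-W}\le s\), inequality \eqref{eq:B}
becomes \(s-t\ge st\). Therefore
\(t^2\le s^2/(1+s)^2\le(1+s^2)/8\), that is,
\[
W\ge\frac34+\frac U8 .
\]
Since \(v\le\frac13\) and \(3^{-1/3}<\frac34\), it follows that
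\(q<\frac13\), so \(U\ge u^{1/3}\). On the other hand, \(q_0=\kappa-1\)
satisfies \(4^{-q_0}=\frac34\) and \(0<q_0<\frac14\). Thus
\(\frac34<W\le v^{q_0}=\frac34(4v)^{q_0}\). This gives \(4v>1\) and
\[
W\le\frac34+\frac3{16}(4v-1).
\]
Comparing the two bounds for \(W\), we obtain \((4v-1)^3\ge8u/27\). But
\eqref{eq:cubic} yields \(4v-1\le\frac13\) and
\(4v-1\le u(18v-4)\le2u\). Hence \((4v-1)^3\le6u/27\), a contradiction.
\end{proof}

\begin{lemma}\label{lem:cubic}
Let \(p\ge\kappa\). For every \(y\in(0,\infty)^3\), the zeros of
\(P(y,\cdot)\) satisfy \(0<Y_1(y)<Y_2(y)<Y_3(y)\), and
\(\partial Y_j/\partial y_i>0\) for all \(i,j\).
\end{lemma}

\begin{proof}
The set \(\mathcal G\) of all \(y\) with these properties is open. It
contains \((1,1,1)\), because there
\(P=(z-1)\bigl(z^2-(3^p-1)z+1\bigr)\), and symmetry and homogeneity give
\(\partial Y_j/\partial y_i=pY_j/3\).

Let \(y\in(0,\infty)^3\) be a limit of points of \(\mathcal G\). The zeros
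of \(P(y,\cdot)\) are then positive. At each of them, the three numbers
\(\partial P/\partial y_i\) are all nonnegative or all nonpositive, since
they have a common sign at the zeros belonging to points of \(\mathcal G\).
By Lemma~\ref{lem:nondegenerate}, none of them vanishes. Euler's identity
\[
\sum_i y_i\frac{\partial P}{\partial y_i}+pz\frac{\partial P}{\partial z}=3pP
\]
shows that \(\partial P/\partial z\) is nonzero and has the opposite sign.
Hence \(y\in\mathcal G\). By connectedness, \(\mathcal G=(0,\infty)^3\).
\end{proof}

\begin{theorem}\label{thm:critical}
Let \(n\in\{6,7\}\) and \(p>0\). Then \(f^{[p]}\in H_n\) for every
\(f\in H_n\) if and only if
\[
p=1\qquad\text{or}\qquad p\ge\kappa=\log_4\frac{16}3 .
\]
\end{theorem}

\begin{proof}
Let \(p\ge\kappa\) and \(f\in H_n\). By the Hermite--Biehler theorem,
\[
E(z)=E(0)\prod_{j=1}^3(1+y_jz),\qquad
O(z)=O(0)\prod_{j=1}^3(1+y_j'z)
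\]
with \(0\le y_1'<y_1<y_2'<y_2<y_3'<y_3\), where \(y_1'=0\) exactly when
\(n=6\). The functions \(Y_j\) extend continuously to \([0,\infty)^3\) and
are nondecreasing there in each variable. The corresponding factorizations
for \(f^{[p]}\) have \(Y_j(y)\) and \(Y_j(y')\) in place of \(y_j\) and
\(y_j'\). By Lemma~\ref{lem:cubic}, \(Y_j(y')<Y_j(y)\) for \(j=1,2,3\).

Let \(Z_1\le Z_2\) be the zeros of
\(S(z)=z^2-(y_2'+y_3')^pz+(y_2'y_3')^p\). We have
\[
P\bigl((0,y_2',y_3'),z\bigr)=zS(z),\qquad
\lim_{\tau\to\infty}\tau^{-p}P\bigl((y_2',y_3',\tau),z\bigr)=-S(z).
\]
Therefore, for \(j=1,2\),
\[
Y_j(y)<\lim_{\tau\to\infty}Y_j(y_2',y_3',\tau)=Z_j
=Y_{j+1}(0,y_2',y_3')\le Y_{j+1}(y').
\]
So strict interlacing is preserved, and \(f^{[p]}\) is stable.

Now let \(0<p<\kappa\), \(p\neq1\). Consider
\[
g(z)=(z^2+1)^2(\delta z^2+z+1),\qquad\delta>0,
\]
and put \(\varepsilon=\delta/(2+\delta)\). The ratio vector of \(g\) lies in
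\((0,1)^4\) and satisfies
\[
x=\frac14,\qquad d=1-\varepsilon,\qquad
c=\frac{1+3\varepsilon}4,\qquad ac=\varepsilon .
\]
If \(p<1\), then \(x^p>\frac14\). If \(1<p<\kappa\), then
\(\xi\eta=4^{-p}\in(\frac3{16},\frac14)\), so \(\xi<3\eta\). In this case
\begin{align*}
(1-a^p\eta)\bigl(V(a^p,d^p,x^p)-c^p\bigr)
&=\xi-(1-\varepsilon)^p\xi^2-4^{-p}(1+3\varepsilon)^p+\varepsilon^p\eta\\
&=p\varepsilon\xi(\xi-3\eta)+o(\varepsilon),
\end{align*}
which is negative for small \(\delta\). In both cases
Lemma~\ref{lem:criterion} shows that \(g^{[p]}\) is not a limit of stable
polynomials of degree six. Hence it has a zero with positive real part.
For \(\tau>0\), the polynomial \(f(z)=g(z+\tau)(1+\tau z)^{n-6}\) belongs to
\(H_n\), and \(f^{[p]}\to g^{[p]}\) as \(\tau\to0\). So \(f^{[p]}\) is
unstable for small \(\tau\).
\end{proof}

\begin{corollary}\label{cor:gap}
Case (ii) of Theorem~\ref{thm:main} occurs, and in this case
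\(p_2\le\kappa p_*\). No smaller constant can replace \(\kappa\).
\end{corollary}

\begin{proof}
If \(s\in\cP(f)\), then Theorem~\ref{thm:critical}, applied to \(f^{[s]}\),
gives \([\kappa s,\infty)\subset\cP(f)\). Let \(s\) tend to \(p_*\).
Conversely, for each \(p\in(1,\kappa)\) there is \(f\in H_6\) with
\(p\notin\cP(f)\), and then \(p_*<1<p\le p_2\).
\end{proof}

\begin{remark}\label{rem:eight}
Theorem~\ref{thm:critical} does not extend to degree eight. Let
\(g(z)=(z^2+1)^3(\delta z^2+z+1)\), with parts \(E\) and \(O\) as in the
Hermite--Biehler theorem, and let \(p>1\). The middle zero of \(O^{[p]}\) is
\(-1\). If \(g^{[p]}\) were a limit of stable polynomials, interlacing would
force \(E^{[p]}(-1)\ge0\). However,
\[
E^{[p]}(-1)=p\delta\,(2\cdot3^{p-1}-3)+o(\delta),\qquad\delta\to0.
\]
Hence no \(p\) with \(1<p<\log_3\frac92\approx1.369\) maps \(H_8\) into
itself.
\end{remark}

\section{Structure of the Exponent Set in Arbitrary Degree}
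\label{sec:general}

To combine several gaps, we need to know how the Hurwitz matrix splits when
one ratio tends to zero. For \(\lambda\in[0,\infty)^{n-2}\), put
\(\lambda_k=0\) for \(k\notin\{1,\dots,n-2\}\), and let
\(M(\lambda)=(m_{ij})_{i,j=1}^{n-1}\) be given by
\[
m_{ij}=\prod_{i\le r\le s<j}\lambda_{2s-r}\quad(i\le j),\qquad
m_{ij}=\prod_{j\le s<r<i}\lambda_{2s-r}\quad(i>j),
\]
where empty products equal \(1\). Let \(D_k(\lambda)\) be its leading
principal minors and \(D(\lambda)=\det M(\lambda)\). We call \(\lambda\)
\textit{stable} if all \(D_k(\lambda)\) are positive. This is an open
condition, and the zero vector satisfies it with \(D=1\).

\begin{lemma}\label{lem:blocks}
\begin{enumerate}
\item[(i)] If \(\lambda\) is the ratio vector of \(f\), then
\(\Delta_k=a_1\cdots a_kD_k(\lambda)\) for \(1\le k\le n-1\). In particular,
\(f\) is stable if and only if \(\lambda\) is.
\item[(ii)] \(D(\lambda',0,\lambda'')=D(\lambda')D(\lambda'')\), and
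\((\lambda',0,\lambda'')\) is stable if and only if \(\lambda'\) and
\(\lambda''\) are.
\end{enumerate}
\end{lemma}

\begin{proof}
The indices of the factors in \(m_{ij}\) fill the integer interval
\([i,2j-i-2]\) if \(j>i\), and the interval \([2j-i+1,i-3]\) if \(i>j+1\).

(i) It follows that \(m_{ij}=0\) exactly when \(a_{2j-i}=0\). Scale the rows
and columns of \((a_{2j-i})_{i,j=1}^{n-1}\) by positive numbers so that the
diagonal and the first subdiagonal consist of ones. This divides
\(\Delta_k\) by \(a_1\cdots a_k\). In a positive \(2\times2\) block with
rows \(r,r+1\) and columns \(s,s+1\), the product of the off-diagonal
entries divided by the product of the diagonal ones is \(\lambda_{2s-r}\),
before and after scaling. These relations determine the nonzero entries by
induction on the distance from the diagonal, and the result is
\(M(\lambda)\).

(ii) Let the inserted zero be \(\lambda_l\). Then \(m_{ij}=0\) for
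\(i\le l<j\), so the matrix is block triangular. Within either diagonal
block, a product which contains an index on the other side of \(l\) also
contains \(l\) and vanishes. Thus the diagonal blocks are \(M(\lambda')\)
and \(M(\lambda'')\).
\end{proof}

For \(n=6\), the polynomial \(D\) is the one from Section~\ref{sec:main}. We
also have
\begin{equation}
D_3(\lambda)=1-\lambda_1-\lambda_2+\lambda_1\lambda_2\lambda_3 .
\label{eq:D3}
\end{equation}
For a smooth function \(k\), put
\[
J_{s,t}k=\bigl(k(s),\,k[s,t]\bigr),\qquad
k[s,t]=\int_0^1k'\bigl(s+r(t-s)\bigr)\,\mathrm dr .
\]
Then \(J_{s,t}k=0\) means that \(s\) and \(t\) are zeros of \(k\), with
multiplicity at least two if \(s=t\). The rule
\[
(Kk)[s,t]=K[s,t]\,k(s)+K(t)\,k[s,t]
\]
shows that multiplication by a function \(K\) acts linearly on
\(J_{s,t}k\). This action is invertible if \(K(s)K(t)\neq0\).

\begin{lemma}\label{lem:onegap}
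There are constants \(0<\theta<1<\gamma\) with the following property.
Whenever \(1\le s\le t\le\gamma\), there is a smooth family
\(\mu(\omega)\in(0,1)^4\), defined near a point \(\omega^0\in\mathbb R^2\),
such that the functions \(k_\omega(p)=D(\mu(\omega)^p)\) satisfy:
\begin{enumerate}
\item[(i)] the zeros of \(k_{\omega^0}\) in \([\theta,\infty)\), counted
with multiplicity, are exactly \(s,t\), and \(\mu(\omega^0)^p\) is stable for
all \(p\in[\theta,\infty)\setminus[s,t]\);
\item[(ii)] the map \(\omega\mapsto J_{s,t}k_\omega\) has an invertible
derivative at \(\omega^0\).
\end{enumerate}
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:critical}, some \(f\in H_6\) has an unstable power with
\(p>1\). Let \((a,b,c,d)\) be its ratio vector, with \(a\le d\) after
reversal, and let \(L(p)=p^{-1}\ln V(a^p,d^p,x^p)\). The proof of
Theorem~\ref{thm:main} shows that \(L(1)>\ln c\ge L(p)\) for some \(p>1\).
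Also \(L(p)\to0\) as \(p\to\infty\). Hence \(L\) has a local minimum at some
\(\hat p>1\), and this minimum is strict because \(L\) is analytic. After
replacing \((a,d,x)\) by its \(\hat p\)-th power, we have
\((a,d,x)\in\Omega\), and \(L\) has a strict local minimum at \(1\).

For \(\omega=(\sigma,\zeta)\) near \(\hat\omega=(1,L(1))\), define
\[
\mu(\omega)=(a,\ xe^{-\zeta},\ e^{\zeta},\ d)^{\sigma}.
\]
At \(\hat\omega\) the third entry is \(V<1\), and by \eqref{eq:Omega} the
second is \(x/V<\widetilde V<1\). By Lemma~\ref{lem:criterion} and
\eqref{eq:factor}, for \((\omega,p)\) near \((\hat\omega,1)\) the vector
\(\mu(\omega)^p\) is stable exactly when \(L(\sigma p)>\zeta\), and
\begin{equation}
k_\omega(p)=K(\omega,p)\bigl(L(\sigma p)-\zeta\bigr)
\label{eq:local}
\end{equation}
with \(K\) smooth and positive. In particular, we can fix \(\theta<1\) such
that \(\mu(\hat\omega)^\theta\) is stable. Apply Theorem~\ref{thm:main} to a
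polynomial with this ratio vector. It shows that the zero of
\(k_{\hat\omega}\) at \(1\) has multiplicity at most two, so \(L''(1)>0\).

Consider the equation \(J_{s,t}\bigl(L(\sigma\,\cdot)-\zeta\bigr)=0\). It
holds for \(s=t=1\) and \(\omega=\hat\omega\), and there its Jacobian with
respect to \((\sigma,\zeta)\) is
\[
\begin{pmatrix}0&-1\\ L''(1)&0\end{pmatrix}.
\]
By the implicit function theorem, for all \(s,t\) near \(1\) it has a
solution \(\omega^0\) near \(\hat\omega\) with invertible Jacobian. Together
with \eqref{eq:local}, this gives \(J_{s,t}k_{\omega^0}=0\) and (ii). If
\(\gamma\) is close enough to \(1\), then \(\mu(\omega^0)^\theta\) is still
stable, and (i) follows from Theorem~\ref{thm:main}.
\end{proof}

We now consider sets of the form
\begin{equation}
(p_*,\infty)\setminus\bigcup_{j=1}^m[s_j,t_j],\qquad
0<p_*<s_1\le t_1<\dots<s_m\le t_m,
\label{eq:form}
\end{equation}
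with \(m\ge0\). A gap is allowed to be a single point.

\begin{theorem}\label{thm:general}
\begin{enumerate}
\item[(i)] If \(n\ge4\) and \(f\in H_n\), then \(\cP(f)\) has the form
\eqref{eq:form}.
\item[(ii)] There is an absolute constant \(\gamma>1\) such that every set
\eqref{eq:form} with \(t_j\le\gamma p_*\) for all \(j\) equals \(\cP(f)\)
for some monic polynomial \(f\) of degree \(5m+4\) with positive
coefficients. If the set contains \(1\), then \(f\in H_{5m+4}\).
\item[(iii)] For every \(n\ge4\), there is \(f\in H_n\) such that \(\cP(f)\)
has at least \(\lceil n/5\rceil\) components.
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent\textit{(i)}
The ratio vector \(\lambda\) lies in \((0,1)^{n-2}\). So \(\lambda^p\) is
stable for large \(p\), and the exponential sum \(D(\lambda^p)\), which is
not identically zero, has finitely many real zeros. By Orlando's formula,
\(\cP(f)\) is a union of components of \(\{p>0:D(\lambda^p)\ne0\}\). By
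\eqref{eq:D3}, stability requires
\((\lambda_1^{-p}-1)(\lambda_2^{-p}-1)>1-\lambda_3^p\). This fails for small
\(p\), since the left-hand side is \(O(p^2)\).

\medskip
\noindent\textit{(ii)}
By taking a power at the end, we may assume \(p_*=1\). Take
\(\theta,\gamma\) from Lemma~\ref{lem:onegap}, and let
\(\mu_j(\omega_j)\), \(\omega_j^0\), and \(k_j\) be the data which it
provides for \([s_j,t_j]\). Define
\[
\Lambda=\bigl(\nu,\nu,\varepsilon,\mu_1(\omega_1),\varepsilon,
\mu_2(\omega_2),\dots,\varepsilon,\mu_m(\omega_m)\bigr),
\qquad \varepsilon=e^{-1/\tau^2},
\]
with \(\varepsilon=0\) for \(\tau=0\). This vector has \(5m+2\) entries. The
function \(h(p)=D(\Lambda^p)\) is jointly smooth in \(p>0\) and in the
parameters \(\tau,\nu,\omega_1,\dots,\omega_m\). For \(\tau=0\),
Lemma~\ref{lem:blocks} gives
\begin{equation}
h(p)=(1-2\nu^p)\prod_{j=1}^mk_j(p).
\label{eq:product}
\end{equation}

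We impose the \(2m+1\) equations
\begin{equation}
h(1)=0,\qquad J_{s_j,t_j}h=0\quad(j=1,\dots,m).
\label{eq:system}
\end{equation}
They hold for \(\tau=0\), \(\nu=\frac12\), \(\omega_j=\omega_j^0\). Let
\(h_0\) be the function \eqref{eq:product} at this point. There the Jacobian
with respect to \((\nu,\omega_1,\dots,\omega_m)\) is block diagonal, because
differentiating one factor in \eqref{eq:product} leaves the zeros of the
other factors in place. Its diagonal blocks are invertible, by
Lemma~\ref{lem:onegap}(ii) and because different factors have no common zero
in \([\theta,\infty)\). So for small \(\tau>0\), the system
\eqref{eq:system} has a solution which tends to the given one as
\(\tau\to0\). Let \(f\) be a monic polynomial with the resulting ratio
vector \(\Lambda\).

As \(\tau\to0\), we have \(h\to h_0\) locally uniformly in
\(\operatorname{Re}p>0\) and uniformly on \([\theta,\infty)\). The function
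\(h_0\) tends to \(1\) at infinity and has exactly \(2m+1\) zeros in
\([\theta,\infty)\), counted with multiplicity. By Hurwitz's theorem on
zeros of analytic functions, for small \(\tau\) the function \(h\) has no
zeros in \([\theta,\infty)\) except those prescribed by \eqref{eq:system}.
By Orlando's formula, it suffices to test one point in each remaining
interval.

At a point of the set \eqref{eq:form}, the corresponding powers of all the
blocks of the limiting vector are stable. By Lemma~\ref{lem:blocks}(ii),
\(\Lambda^p\) is stable there for small \(\tau\). At a point of
\([\theta,1)\) or of \((s_j,t_j)\), exactly one factor of \(h_0\) is
negative, so \(h<0\) there for small \(\tau\). Finally,
\(D_3(\Lambda^\theta)\to1-2^{1-\theta}<0\). By \eqref{eq:D3} and
\eqref{eq:persist}, \(D_3(\Lambda^p)\le0\) for all \(p<\theta\). Hence
\(\cP(f)\) is the prescribed set.

\medskip
\noindent\textit{(iii)}
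Let \(m=\lceil n/5\rceil-1\). We may assume \(m\ge1\), and we have
\(5m-1\le n-2\). Choose disjoint intervals \([s_j,t_j]\subset[1,\gamma]\)
with \(s_j<t_j\). Join the vectors \(\mu_j(\omega_j^0)\) by single entries
\(\varepsilon\), and append further entries \(\varepsilon\) until the length
is \(n-2\). Fix one point inside each of these \(m\) intervals and one in
each of the \(m+1\) complementary intervals of \([\theta,\infty)\). As
above, for small \(\varepsilon>0\) the powers at these \(2m+1\) points are
alternately stable and unstable, starting with a stable one. Any of the
stable powers is the ratio vector of a polynomial as required.
\end{proof}

\begin{corollary}
A subset of \(\mathbb R\) is the image under an increasing affine map of the
exponent set of some stable polynomial of degree at least four if and only
if it is a finite union of open intervals which is bounded below and
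unbounded above.
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{thm:general}(i). Conversely, map a point of the
set to \(1\) and contract about it until all finite endpoints lie in
\([\gamma^{-1/2},\gamma^{1/2}]\). Then apply
Theorem~\ref{thm:general}(ii).
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The threshold theorem of \cite{AAG} has an exact counterpart in degree six.
One function still determines the endpoints of the exponent set, at most one
gap appears, and this gap ends no later than \(\kappa p_*\). The same
constant \(\kappa=\log_4(16/3)\) is the critical exponent in degrees six and
seven. As the degree grows, every finite pattern of gaps can be realized
close to the left endpoint.

Several questions are not settled here. The largest number of components of
\(\cP(f)\) equals \(\lceil n/5\rceil\) for \(n=5\) and \(n=6\), but for
\(n\ge7\) we have only the lower bound. Our proof gives no numerical value
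for the constant \(\gamma\) in Theorem~\ref{thm:general}. Finally, we have
not determined the critical exponent for \(n\ge8\).
Remark~\ref{rem:eight} shows that it is at least \(\log_3(9/2)\) for
\(n=8\). By \cite[Theorem~1.1]{KM}, for each \(p\in(1,2)\) the \(p\)-th
Hadamard power of \((1+z)^N\) has nonreal zeros when \(N\) is large. Applied
to stable perturbations of \((1+z^2)^N\), this shows that no such \(p\)
preserves stability in all degrees. We do not know whether every \(p\ge2\)
does.

\end{document}
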